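# A short proof of the Chiche–Gilbert theorem on the augmented Lagrangian algorithm for infeasible convex quadratic problems

Claude

*Autonomous unpublished manuscript*

Consider a possibly infeasible convex quadratic optimization problem whose closest feasible problem has a solution. Chiche and Gilbert have shown that the augmented Lagrangian algorithm, with exactly solved subproblems, satisfies global linear convergence estimates with the factor $L/r_k$. Here $r_k$ is the augmentation parameter, and $L$ depends on the data and on a bound on the initial distance to the dual solution set. This paper gives a short proof of their theorem, including the error bound on which it rests. That bound is read off the identity that expresses the monotonicity of the dual subdifferential, with the help of an elementary sign argument. The proof also provides a formula for $L$.

**Keywords:** augmented Lagrangian algorithm, closest feasible problem, convex quadratic optimization, error bound, global linear convergence, infeasible problem.

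**AMS Subject Classification:** 49M29, 65K05, 90C20, 90C25.

## 1 Introduction

Let $g\in\mathbb R^n$, let $H\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, and set $q(x):=g^{\mathsf T}x+\frac12x^{\mathsf T}Hx$. Let $A\in\mathbb R^{m\times n}$ and $[l,u]:=\{y\in\mathbb R^m: l\le y\le u\}$, where the bounds $l<u$ may have infinite components. This paper deals with the *convex quadratic optimization problem*

$$\inf\,\{q(x): Ax\in[l,u]\},\tag{1.1}$$

whose constraints may be incompatible. The *shifted problem*

$$\inf\,\{q(x): Ax+s=y,\ y\in[l,u]\}\tag{1.2}$$

is feasible exactly when $s$ lies in the convex set $\mathcal S:=\{y-Ax: x\in\mathbb R^n,\ y\in[l,u]\}$. Let $\bar s$ be the element of $\mathcal S$ of least Euclidean norm. With $s=\bar s$, problem (1.2) is the *closest feasible problem*.

The *Lagrangian* and the *augmented Lagrangian* (AL) are

$$\ell(x,y,\lambda):=q(x)+\lambda^{\mathsf T}(Ax-y),\qquad \ell_r(x,y,\lambda):=\ell(x,y,\lambda)+\frac r2\|Ax-y\|^2 .$$

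The dual function of the closest feasible problem and its set of *dual solutions* are

$$\tilde\delta(\lambda):=-\inf_{(x,y)\in\mathbb R^n\times[l,u]}\big(\ell(x,y,\lambda)+\lambda^{\mathsf T}\bar s\big),\qquad D:=\arg\min\tilde\delta.\tag{1.3}$$

From $\lambda_0\in\mathbb R^m$ and arbitrary parameters $r_k>0$, the *AL algorithm* computes, for $k\ge0$,

$$(x_{k+1},y_{k+1})\in\arg\min\,\{\ell_{r_k}(x,y,\lambda_k):(x,y)\in\mathbb R^n\times[l,u]\},\tag{1.4}$$

$$s_{k+1}:=y_{k+1}-Ax_{k+1},\qquad \lambda_{k+1}:=\lambda_k-r_ks_{k+1}.\tag{1.5}$$

Suppose that the closest feasible problem has a solution and that $\operatorname{dist}(\lambda_0,D)\le\beta$. Chiche and Gilbert [2; 2016, theorem 3.4] proved that iteration $k$ multiplies $\operatorname{dist}(\lambda_k,D)$ by at most $\min(L/r_k,1)$ and, if $k\ge1$, multiplies $\|s_k-\bar s\|$ by at most $L/r_k$. The constant $L$ depends only on the data and on $\beta$. Theorem 3.1 below is this result, with the same assumptions.

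The proof in [2] uses the proximal interpretation of the algorithm [14; 1973], the conjugacy between the dual and value functions, and a description of the dual subdifferential. Its decisive ingredient is an *error bound*, which gives $\operatorname{dist}(\lambda_k,D)\le L\|s_k-\bar s\|$. That bound is imported from the study of the feasible case by Delbos and Gilbert [5; 2005, proposition 4.4]. The later papers [4, 1; 2021-2025] go in another direction and study the algorithm on general infeasible convex problems.

The shortest alternative that we know obtains the error bound from general polyhedral theory, in three steps.

1. One shows that the graph of $\partial\tilde\delta$ is a finite union of polyhedra, by enumerating the active sets and projecting out $(x,y)$.
2. One applies Robinson's theorem on polyhedral multifunctions [12; 1981]. Its proof uses a bound of Hoffman's type [8; 1952] for general polyhedra on each piece, and discards the pieces that stay away from the reference point.
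3. One extends the resulting local bound to the points within distance $\beta$ of $D$, as in [9; 2020, lemma 2].

The present proof needs none of these steps. Both approaches above also use the monotonicity of the dual subdifferential. For a quadratic problem, monotonicity comes from an identity, (2.5) below, whose right-hand side is a sum of nonnegative terms. *If these terms are kept, they give the error bound*, because they control the violation of the equation and of the sign conditions that define $D$. It only remains to pass from this violation to the distance to $D$, which lemma 2.3 does in a few lines. We quote only two classical existence results, stated in section 2.1, and neither provides any estimate.

Several ideas are borrowed. Lemma 2.2 is essentially contained in [2], and only its derivation is shortened. Lemma 2.3 is a variant of Hoffman's bound, and a related lemma underlies [5]. Its proof combines compactness over finitely many cones, as in [8], with a sign argument familiar from proximity theorems in linear optimization (see [3; 2020, section 4]). Deriving a growth property from a linear description of the solution set is also a known technique [6, 11; 2018-2019]. Finally, section 3.1 follows [2]: it combines a one-step estimate of the type used by Luque [10; 1984] with the moving comparison point of Spingarn [15; 1987]. The contribution of this paper is the direct derivation of the error bound in section 2.3 and the short complete proof that results.

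**Notation.** The Euclidean norm and the associated matrix norm are written $\|\cdot\|$. For $I\subseteq\{1,\dots,m\}$, $v_I$ is the vector of the components $v_i$ with $i\in I$. The normal cone to $[l,u]$ at $y\in[l,u]$ is $N(y)=\prod_iN_i(y_i)$, where

$$N_i(t):=\{\alpha\in\mathbb R:\ \alpha(t'-t)\le0\ \text{ for all } t'\in[l_i,u_i]\}.$$

Thus $N_i(t)$ is $\mathbb R_-$ if $t=l_i$, $\mathbb R_+$ if $t=u_i$, and $\{0\}$ otherwise. The set $D$ is denoted by $\tilde{\mathcal S}_{\rm D}$ in [2].

## 2 Problem structure

### 2.1 On quadratic optimization

The two quoted results are the following.

- *Existence of a solution* [7; 1956]. A quadratic function that is bounded below on a nonempty convex polyhedron attains its infimum on it.
- *Existence of a multiplier* (the Karush–Kuhn–Tucker theorem for affine constraints [13; 1970, section 28]). If $(x,y)$ solves (1.2), there is a $\lambda\in\mathbb R^m$ such that $(x,y)$ minimizes $\ell(\cdot,\cdot,\lambda)$ on $\mathbb R^n\times[l,u]$.

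Applied to $\|y-Ax\|^2$, the first result shows that $\bar s$ exists. It is unique since $\mathcal S$ is convex. We work under the assumption made in [2].

**Assumption 2.1** One of the following equivalent properties holds:

(i) for some $\lambda$, the function $\ell(\cdot,\cdot,\lambda)$ is bounded below on $\mathbb R^n\times[l,u]$;

(ii) problem (1.2) has a solution for some $s$;

(iii) problem (1.2) has a solution for every $s\in\mathcal S$.

Indeed, (iii) clearly implies (ii), and (ii) implies (i) by the existence of a multiplier. If (i) holds with the lower bound $c$, then $q\ge c+\lambda^{\mathsf T}s$ on the feasible set of (1.2), which gives (iii). In that case, one also has $\ell_r(\cdot,\cdot,\mu)\ge c-\|\lambda-\mu\|^2/(2r)$ on $\mathbb R^n\times[l,u]$ for all $\mu$ and all $r>0$. Hence the subproblems (1.4) have solutions.

A differentiable convex function $\varphi$ is minimal on $\mathbb R^n\times[l,u]$ at a point $(x,y)$ of that set if and only if

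$$\nabla_x\varphi(x,y)=0\qquad\text{and}\qquad-\nabla_y\varphi(x,y)\in N(y).\tag{2.1}$$

We call a triple $(x,y,\lambda)$ *stationary* if $(x,y)$ minimizes $\ell(\cdot,\cdot,\lambda)$ on $\mathbb R^n\times[l,u]$. By (2.1), this means

$$y\in[l,u],\qquad g+Hx+A^{\mathsf T}\lambda=0,\qquad\lambda\in N(y).\tag{2.2}$$

By (1.5), the functions $\ell_{r_k}(\cdot,\cdot,\lambda_k)$ and $\ell(\cdot,\cdot,\lambda_{k+1})$ have the same gradient at $(x_{k+1},y_{k+1})$. Therefore, *given (1.5), condition (1.4) says exactly that $(x_{k+1},y_{k+1},\lambda_{k+1})$ is stationary.*

### 2.2 The closest feasible problem

From now on, assumption 2.1 is in force and $(\bar x,\bar y)$ is a fixed solution to the closest feasible problem, so that $\bar s=\bar y-A\bar x$.

**Lemma 2.2 (dual solutions)** *The set $D$ is nonempty and*

$$D=\{\mu\in N(\bar y):\ g+H\bar x+A^{\mathsf T}\mu=0\}.\tag{2.3}$$

*Moreover, $\mu-t\bar s\in D$ for all $\mu\in D$ and $t\ge0$.*

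PROOF. Taking $(x,y)=(\bar x,\bar y)$ in (1.3) gives $\tilde\delta(\mu)\ge-q(\bar x)$, with equality if and only if $(\bar x,\bar y,\mu)$ is stationary. Equality holds for some $\mu$, by the existence of a multiplier. Hence $D\neq\varnothing$, and (2.3) follows from (2.2).

By the definition of $\bar s$, the pair $(\bar x,\bar y)$ also minimizes $\frac12\|y-Ax\|^2$ on $\mathbb R^n\times[l,u]$. Then (2.1) gives $A^{\mathsf T}\bar s=0$ and $-\bar s\in N(\bar y)$. Since $N(\bar y)$ is a convex cone, the last claim follows from (2.3). □

In particular, $D$ is closed and convex. We denote by $P(\lambda)$ the point of $D$ nearest to $\lambda$.

### 2.3 The error bound

The bound involves two constants.

- Let $\gamma>0$ be such that, for every $i$, each finite bound $l_i$ or $u_i$ that differs from $\bar y_i$ is at distance at least $\gamma$ from $\bar y_i$.
- For a nonzero $\sigma\in\{-1,0,1\}^m$ and $I\subseteq\{1,\dots,m\}$, set
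$$c(\sigma,I):=\min\,\{\|A^{\mathsf T}v\|^2+\|v_I\|^2:\ \|v\|=1,\ v_i\in\mathbb R_+\sigma_i\text{ for all }i\}.$$
The minimum is attained, by compactness. There are finitely many of these numbers, and some are positive (take $I=\{1,\dots,m\}$). Let $1/\kappa$ be the smallest positive one. The constant $\kappa$ depends only on $A$.

**Lemma 2.3 (distance to $D$)** *Let $\lambda\in\mathbb R^m$, $d:=\lambda-P(\lambda)$, and $I:=\{i:\lambda_i\notin N_i(\bar y_i)\}$. Then*

$$\|d\|^2\le\kappa\,\big(\|A^{\mathsf T}d\|^2+\|d_I\|^2\big).$$

PROOF. Suppose that $d\ne0$, let $\sigma$ be its sign vector, and set $\mu:=P(\lambda)$. Since $d/\|d\|$ is admissible in the definition of $c(\sigma,I)$, it suffices to show that $c(\sigma,I)>0$.

Otherwise, there is a $v\ne0$ with $A^{\mathsf T}v=0$, $v_I=0$, and $v_i=\theta_id_i$ for some $\theta_i\ge0$. Scale $v$ so that all $\theta_i\le1$. For $i\in I$, $\mu_i+v_i=\mu_i$. For $i\notin I$, $\mu_i+v_i$ lies between $\mu_i$ and $\lambda_i$, which both belong to the interval $N_i(\bar y_i)$. Hence $\mu+v\in D$ by (2.3). But $\|\lambda-(\mu+v)\|^2=\sum_i(1-\theta_i)^2d_i^2<\|d\|^2$, which contradicts the definition of $\mu$. □

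For $\beta>0$, define

$$L:=\kappa\,\max\big(\|H\|,\ \beta/\gamma\big).\tag{2.4}$$

**Proposition 2.4 (monotonicity and error bound)** *Let $(x,y,\lambda)$ be stationary and $s:=y-Ax$.*

*(i) For all $\mu\in D$, one has $(\lambda-\mu)^{\mathsf T}(s-\bar s)\ge0$.*

*(ii) If $\operatorname{dist}(\lambda,D)\le\beta$, then $\operatorname{dist}(\lambda,D)^2\le L\,(\lambda-P(\lambda))^{\mathsf T}(s-\bar s)$. In particular, $\operatorname{dist}(\lambda,D)\le L\|s-\bar s\|$.*

PROOF. [(i)] Set $d:=\lambda-\mu$ and $\xi:=x-\bar x$. By (2.2) and (2.3), $A^{\mathsf T}d=-H\xi$. Since $s-\bar s=(y-\bar y)-A\xi$, we get

$$d^{\mathsf T}(s-\bar s)=\xi^{\mathsf T}H\xi+\sum_{i=1}^m d_i(y_i-\bar y_i).\tag{2.5}$$

Every term on the right is nonnegative, because $H$ is positive semidefinite, $\lambda_i\in N_i(y_i)$, and $\mu_i\in N_i(\bar y_i)$.

[(ii)] Take $\mu=P(\lambda)$, so that $\|d\|\le\beta$, and let $I$ be as in lemma 2.3. Since $H$ is positive semidefinite,

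$$\|A^{\mathsf T}d\|^2=\|H\xi\|^2\le\|H\|\;\xi^{\mathsf T}H\xi .$$

Now let $i\in I$, so that $\lambda_i$ is in $N_i(y_i)$ but not in $N_i(\bar y_i)$. Then $y_i\ne\bar y_i$. Also $\lambda_i\neq0$, so that $y_i$ is one of the bounds $l_i$, $u_i$. Hence $|y_i-\bar y_i|\ge\gamma$ and

$$d_i^2\le\beta\,|d_i|\le\frac\beta\gamma\,|d_i|\,|y_i-\bar y_i|=\frac\beta\gamma\,d_i(y_i-\bar y_i).$$

Inserting these two estimates in lemma 2.3 yields

$$\|d\|^2\le L\Big(\xi^{\mathsf T}H\xi+\sum_{i\in I}d_i(y_i-\bar y_i)\Big)\le L\,d^{\mathsf T}(s-\bar s)\qquad[\text{by (2.5)}].$$

The last claim follows from the Cauchy–Schwarz inequality. □

## 3 Global linear convergence

### 3.1 The convergence theorem

**Theorem 3.1 (global linear convergence)** *Suppose that assumption 2.1 holds. Let $\beta>0$ and let $L>0$ be given by (2.4). If $\operatorname{dist}(\lambda_0,D)\le\beta$, then for any parameters $r_k>0$ and any choice of minimizers in (1.4),*

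$$\forall\,k\ge1:\qquad\|s_{k+1}-\bar s\|\le\frac L{r_k}\,\|s_k-\bar s\|,\tag{3.1}$$

$$\forall\,k\ge0:\qquad\operatorname{dist}(\lambda_{k+1},D)\le\min\Big(\frac L{r_k},1\Big)\operatorname{dist}(\lambda_k,D).\tag{3.2}$$

PROOF. Let $k\ge0$. The point $\mu:=P(\lambda_k)-r_k\bar s$ is in $D$ by lemma 2.2, and (1.5) reads

$$\lambda_k-P(\lambda_k)=(\lambda_{k+1}-\mu)+r_k(s_{k+1}-\bar s).\tag{3.3}$$

Since $(x_{k+1},y_{k+1},\lambda_{k+1})$ is stationary, the two terms on the right have a nonnegative scalar product, by proposition 2.4 (i). Neither of them is therefore longer than their sum, so that

$$\operatorname{dist}(\lambda_{k+1},D)\le\operatorname{dist}(\lambda_k,D),\tag{3.4}$$

$$r_k\|s_{k+1}-\bar s\|\le\operatorname{dist}(\lambda_k,D).\tag{3.5}$$

By (3.4), all the multipliers are within distance $\beta$ of $D$. Proposition 2.4 (ii) then gives

$$\forall\,k\ge1:\qquad\operatorname{dist}(\lambda_k,D)\le L\|s_k-\bar s\|.\tag{3.6}$$

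Now (3.5) followed by (3.6) gives (3.1). Next, (3.6) at the index $k+1$ followed by (3.5) gives the factor $L/r_k$ in (3.2). The factor $1$ is (3.4). □

### 3.2 On the rate of convergence

The proof of the theorem is complete. This section adds a slightly better factor and two examples on the value of $L$.

**Corollary 3.2 (contraction for any parameter)** *Under the assumptions of theorem 3.1,*

$$\forall\,k\ge0:\qquad\operatorname{dist}(\lambda_{k+1},D)\le\frac L{L+r_k}\,\operatorname{dist}(\lambda_k,D).\tag{3.7}$$

PROOF. Take the scalar product of (3.3) with $d:=\lambda_{k+1}-P(\lambda_{k+1})$. Since $\mu\in D$, the characterization of the projection gives $d^{\mathsf T}(\lambda_{k+1}-\mu)\ge\|d\|^2$. Proposition 2.4 (ii) gives $d^{\mathsf T}(s_{k+1}-\bar s)\ge\|d\|^2/L$. Hence $\|d\|\operatorname{dist}(\lambda_k,D)\ge(1+r_k/L)\|d\|^2$. □

**Examples 3.3 (both terms of (2.4) are needed)** In these examples $n=m=1$ and $g=0$. One has $\bar s=0$, $D=\{0\}$, and $\kappa=1$, and one can take $(\bar x,\bar y)=(0,0)$.

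1. Let $H=h>0$, $A=1$, and $[l,u]=\mathbb R_+$. Every $\gamma>0$ is admissible, and $\gamma=\beta/h$ gives $L=h$. For $\lambda\le0$, the triple $(-\lambda/h,0,\lambda)$ is stationary, with $s=\lambda/h$. Starting from $\lambda_0=-\beta$, one gets $\lambda_{k+1}=h\lambda_k/(h+r_k)$. Thus (3.7) is an equality.

2. Let $H=0$, $A=0$, and $[l,u]=[-1,1]$, as in [5; example 4.3]. Then $\gamma=1$ gives $L=\beta$. For $\lambda\ge0$, the triple $(0,1,\lambda)$ is stationary, with $s=1$. If $\lambda_0=\beta$ and $r_0+r_1\le\beta$, one gets $s_1=s_2=1$. Since $r_1$ can be arbitrarily close to $\beta$, no constant smaller than $\beta$ is valid in (3.1). □

## 4 Perspectives

Formula (2.4) separates the roles of the constraint matrix, of the curvature of the objective, and of the inactive bounds. It is not meant for computation, since $\gamma$ depends on a solution and $\kappa$ involves exponentially many cones. An adaptive rule for $r_k$, such as the one in [2; section 4], thus remains useful in practice.

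Section 2.3 works component by component and so relies on $[l,u]$ being a box. We have not treated the more general constraint sets or the inexactly solved subproblems mentioned in [2; section 5].
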